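# Tight Sample Bounds for Support Matching in Off-Policy Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A support constraint lets a policy use any action that the behavior policy takes with probability at least $\epsilon$, in any proportions. BEAR approximates this constraint by a statistic of $n$ sampled behavior actions per state. We determine how well any such statistic can do, for finite action sets and worst-case behavior policies. We require that it accept every $\epsilon$-supported policy, and we measure its *leakage*: the probability that an accepted policy can place on actions that are never taken. When the constraint is averaged over states, as in BEAR, the optimal leakage is exactly $\operatorname{sech}^2(n\operatorname{artanh}\sqrt\epsilon)$. When it is imposed at each state, zero leakage becomes possible. For small $\epsilon$ and at least $1/(2\epsilon)$ actions, this takes $n=\Theta(\epsilon^{-1/2}\log(1/\epsilon))$, and leakage tends to one if $n=o(\epsilon^{-1/2})$. Our lower bound method also shows that the threshold degree of surjectivity, on $N$ items with range size between $N^{1/2+\delta}$ and $N/2$, is $\Theta(\sqrt{N\log N})$ for fixed $\delta>0$. This improves the $\Omega(\sqrt{N/\log N})$ bound of Sherstov and Wu.

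## 1 Introduction

Q-learning from a fixed dataset can fail when its backups rely on actions that the data never contains. Kumar et al. [1] proposed to prevent this by restricting the support of the learned policy while leaving its probabilities free. Their guarantees concern the set $\Pi_\epsilon$ of policies that use only actions of behavior probability at least $\epsilon$. Their algorithm, BEAR, replaces $\Pi_\epsilon$ by a bound on a sampled maximum mean discrepancy (MMD). Simulations suggested that this acts as a support constraint when about 1–10 actions are sampled. They left open the design of an efficient and provably sound method for high-dimensional actions.

In this paper, we ask how far this approach can be improved. We allow any function of the learned policy and of $n$ sampled behavior actions, with no limit on its size or computational cost. We even allow its expectation to be evaluated exactly.

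Our main contribution is a set of matching upper and lower bounds. First, we find the optimal state-averaged constraint for every $n$ and $\epsilon$. Next, we find the number of samples needed by per-state constraints up to a constant factor, for small $\epsilon$ and large action sets. In both cases, nontrivial protection begins at $n\approx\epsilon^{-1/2}$. We also find the best margin by which a bounded statistic can reject bad policies, which is superpolynomially small until $n$ is nearly $1/\epsilon$.

The per-state lower bound is the main technical result. It requires a lower bound for sign-representing polynomials on a simplex that loses no logarithmic factors. We apply our results to constrained Q-iteration, to continuous actions, where the required $n$ is exponential in the dimension, and to surjectivity.

## 2 Related Work

Support matching by sampled MMD was introduced in [1] and is surveyed by Levine et al. [2]. Wu, Tucker and Nachum [3] found no experimental advantage for it over divergences that match densities. SPOT [4] replaces it with an explicit density estimate. These comparisons are empirical and concern particular divergences. We know of no earlier lower bound covering all sampled constraints. Frongillo, Kimpara and Waggoner [5] characterize sample-based losses for generative models through polynomials, and we use the same correspondence.

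Chebyshev polynomials and moment matching are standard tools for estimating and testing support size; see Wu and Yang [6] and Ferreira Pinto and Harms [7]. Theorem 4.1 and our upper bounds for general behavior policies adapt these tools. The lower bounds in that literature concern constant success probability. They do not cover a constraint on an expectation, which can exploit an arbitrarily small bias.

Closest to our main proof is work on threshold degree, beginning with Minsky and Papert [8]. Bun and Thaler [9] determined the threshold degree of surjectivity up to polylogarithmic factors. For $N$ items and range size $R$, the best lower bound we know of is
$$\Omega\Big(\min\Big\{R,\sqrt{(N-R)/(1+\log(N-R))}\Big\}\Big),$$
due to Sherstov and Wu [10, Corollary 4.12]. From this line of work we borrow quadratically spaced interpolation nodes [11], their tail decay [12], and products of moment-matched distributions. Earlier proofs construct a dual witness and then correct it on inputs of excessive weight. We instead anchor the distributions at a point where the candidate polynomial is largest, an idea reminiscent of Beigel's argument for perceptrons [13]. Every extrapolation then costs only $e^{O(n)}$, which gives tight bounds.

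## 3 Background

We consider a discounted Markov decision process (MDP) with a finite action set $\mathcal A$. At a given state, $\beta\in\Delta(\mathcal A)$ is the behavior policy and $\pi\in\Delta(\mathcal A)$ is the learned policy. Define
$$\Pi_\epsilon(\beta)=\{\pi:\pi(a)=0\text{ whenever }\beta(a)<\epsilon\},\qquad \operatorname{leak}(\beta,\pi)=\sum_{a:\,\beta(a)=0}\pi(a).$$
For a set $\Pi$ of policies, the constrained backup of [1] is
$$\mathcal T^\Pi Q(s,a)=R(s,a)+\gamma\,\mathbb E_{s'}\sup_{\pi\in\Pi}\mathbb E_{a'\sim\pi(\cdot|s')}Q(s',a').$$
Logarithms are natural, $|x|$ is the $\ell_1$ norm, $\mathbb N$ includes zero, and $T_n$ is the Chebyshev polynomial of degree $n$.

**Definition 3.1 (Sampled constraint).** An *$n$-sample constraint* is a function $\ell:\mathcal A^n\times\Delta(\mathcal A)\to\mathbb R$. Its value is
$$L(\beta,\pi)=\mathbb E\,\ell(X_1,\dots,X_n,\pi),\qquad X_1,\dots,X_n\text{ i.i.d. from }\beta.$$
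It is *$\epsilon$-permissive* if $L(\beta,\pi)\le0$ for all $\beta$ and all $\pi\in\Pi_\epsilon(\beta)$.

Thresholds, internal randomness and samples from $\pi$ can all be absorbed into $\ell$. For fixed $\pi$, the possible functions $L(\cdot,\pi)$ are exactly the polynomials of degree at most $n$ on the simplex. Indeed, expanding the expectation gives such a polynomial, and the monomial $\prod_{i\le j}\beta(a_i)$ is the mean of $\prod_{i\le j}\mathbf 1\{X_i=a_i\}$.

**Definition 3.2 (Optimal leakage).** Taking infima over $\epsilon$-permissive $n$-sample constraints, let
$$\lambda_{\rm avg}(n,\epsilon)=\inf_\ell\sup\{\mathbb E_s\operatorname{leak}(\beta_s,\pi_s):\mathbb E_sL(\beta_s,\pi_s)\le0\},$$
$$\lambda_{\rm st}(n,\epsilon)=\inf_\ell\sup\{\operatorname{leak}(\beta,\pi):L(\beta,\pi)\le0\}.$$
The first supremum ranges over all finitely supported state distributions and all pairs of policies.

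BEAR uses the averaged form. Considering a single state shows that $\lambda_{\rm st}\le\lambda_{\rm avg}$.

## 4 Out-of-Support Actions under Sampled Constraints

A two-action example shows the difficulty for MMD. Let $a$ and $b$ be at kernel distance $D$. The pairs
$$(\beta,\pi)=\big((1-\epsilon)\delta_b+\epsilon\delta_a,\ \delta_a\big)\quad\text{and}\quad(\beta,\pi)=\big(\delta_b,\ (1-\epsilon)\delta_a+\epsilon\delta_b\big)$$
both have expected sampled MMD equal to $(1-\epsilon)D$, at all sample sizes. A permissive threshold must accept the first. It therefore accepts the second, which has leakage $1-\epsilon$. We now determine how much better other statistics can be.

### 4.1 State-Averaged Constraints

Define
$$\eta_n(\epsilon)=\frac{2}{1+T_n\left(\frac{1+\epsilon}{1-\epsilon}\right)}=\operatorname{sech}^2\big(n\operatorname{artanh}\sqrt\epsilon\big).$$

**Theorem 4.1.** For $n\ge1$, $0<\epsilon<1$ and $|\mathcal A|\ge2$,
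$$\lambda_{\rm avg}(n,\epsilon)=\eta_n(\epsilon).$$
If $\epsilon<1/2$ and $|\mathcal A|\ge3$, there are also a state distribution, a behavior policy and deterministic policies $\pi^+,\pi^-$ with the following properties. The policy $\pi^+$ is in $\Pi_\epsilon$ at every state, and $\pi^-$ has mean leakage $\eta_n(2\epsilon)$. Yet, at a random state $s$, the tuples $(X_1,\dots,X_n,\pi^+(s))$ and $(X_1,\dots,X_n,\pi^-(s))$ have the same law.

*Proof.* See Section 5 and Appendix A. ∎

Since $\eta_1(\epsilon)=1-\epsilon$, MMD at any sample size does no better than the best one-sample constraint. The second statement shows that tuning a kernel or threshold to the dataset cannot remove the obstruction. Neither can replacing the mean by a quantile.

### 4.2 Per-State Constraints

Averaging lets slack at one state pay for a violation at another. A per-state constraint rules this out, and it may couple the actions in any nonlinear way. Our main theorem shows that this saves only a constant factor in $n$ until the target leakage falls below $\epsilon$. A further constant factor then removes leakage entirely.

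**Theorem 4.2.** There is an absolute constant $\epsilon_0>0$ such that the following hold for $0<\epsilon\le\epsilon_0$ and $|\mathcal A|\ge1/(2\epsilon)$.

**(a)** If $1\le n\le\epsilon^{-1/2}\log(1/\epsilon)/6400$, then
$$\operatorname{sech}^2(400\,n\sqrt\epsilon)\le\lambda_{\rm st}(n,\epsilon)\le\operatorname{sech}^2(n\sqrt\epsilon).$$

**(b)** If $n\ge(2\epsilon)^{-1/2}\log(4/\epsilon)$, there is an $n$-sample constraint such that, for every $\beta$,
$$\Pi_\epsilon(\beta)\subseteq\{\pi:L(\beta,\pi)\le0\}\subseteq\Pi_{\epsilon/2}(\beta).$$

Consequently, uniformly over $0\le\lambda\le1/2$, the least $n$ with $\lambda_{\rm st}(n,\epsilon)\le\lambda$ is
$$\Theta\Big(\epsilon^{-1/2}\log\frac1{\max\{\lambda,\epsilon\}}\Big).$$

*Proof.* See Section 5 for the upper bounds and Appendix B for the lower bound. The last statement follows from $e^{-2u}\le\operatorname{sech}^2u\le4e^{-2u}$. ∎

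In practice $L$ is estimated by averaging, so its size matters as well as its sign. For a permissive constraint with $|\ell|\le1$, define its *margin* as $\inf\{L(\beta,\pi):\operatorname{leak}(\beta,\pi)\ge1/2\}$.

**Theorem 4.3.** There are absolute constants $c,C>0$ such that, if $|\mathcal A|\ge1/(2\epsilon)$ and $C\epsilon^{-1/2}\le n\le c/\epsilon$, the optimal margin of an $\epsilon$-permissive $n$-sample constraint is $\exp(-\Theta(1/(n\epsilon)))$.

*Proof.* See Appendix C. ∎

A margin polynomial in $\epsilon$ therefore requires $n=\Omega(1/(\epsilon\log(1/\epsilon)))$.

## 5 Chebyshev Support Constraints

We now construct the constraints that attain the upper bounds in Theorems 4.1 and 4.2. Write $\eta=\eta_n(\epsilon)$ and
$$q(x)=q_{n,\epsilon}(x)=\frac\eta2\left[1+T_n\Big(\frac{1+\epsilon-2x}{1-\epsilon}\Big)\right].$$
This polynomial decreases from $1$ to $\eta$ on $[0,\epsilon]$ and takes values in $[0,\eta]$ on $[\epsilon,1]$.

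**Averaged constraint.** Take
$$L(\beta,\pi)=\sum_a\pi(a)\,q(\beta(a))-\eta.$$
It is permissive, and $\operatorname{leak}(\beta,\pi)\le L(\beta,\pi)+\eta$ for every pair. Hence, for all $n$,
$$\lambda_{\rm st}\le\lambda_{\rm avg}\le\eta\le\operatorname{sech}^2(n\sqrt\epsilon).$$

**Zero-leakage constraint.** If $|\operatorname{supp}\pi|>1/\epsilon$, set $L=1$, since no such policy belongs to $\Pi_\epsilon(\beta)$. Otherwise, take
$$L(\beta,\pi)=\sum_{a\in\operatorname{supp}\pi}\big(q(\beta(a))-\eta\big).$$
This is permissive as well. We have $q(\epsilon/2)=\eta\cosh^2(nv)$, where $\tanh^2v=\epsilon/(2-\epsilon)$ and so $v\ge\sqrt{\epsilon/2}$. Under the hypothesis of Theorem 4.2(b),
$$q(\epsilon/2)>\eta\, e^{n\sqrt{2\epsilon}}/4\ge\eta/\epsilon.$$
If $\pi$ uses an action with $\beta(a)<\epsilon/2$, then $L>\eta/\epsilon-\eta|\operatorname{supp}\pi|\ge0$. This proves Theorem 4.2(b).

## 6 Consequences

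### 6.1 Constrained Q-Iteration

Leakage can destroy performance even when the data is optimal and is fitted perfectly.

**Corollary 6.1.** Assume the hypotheses of Theorem 4.2(a). Fix $\gamma\in(0,1)$ and an $\epsilon$-permissive $n$-sample constraint, imposed at each state. There is a two-state MDP with rewards in $[0,1]$ and a behavior policy for which:

1. The behavior policy and all policies in $\Pi_\epsilon$ have return $1/(1-\gamma)$.
2. Some $Q$ has zero constrained Bellman error on the support of the data, but every feasible policy greedy for $Q$ has return at most $\sinh^2(400n\sqrt\epsilon)$.

If the greedy supremum is not attained, the bound holds in the limit along any maximizing sequence.

*Proof.* Fix the $\beta$ produced in Appendix B.3. Let $\lambda\ge\operatorname{sech}^2(400n\sqrt\epsilon)$ be the supremum of leakage over its feasible policies. At the initial state $s$, actions with $\beta(a)>0$ earn $1$ and stay at $s$. Other actions earn $0$ and enter an absorbing state with reward $0$. This gives the first claim.

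Put $v=(1+\gamma\lambda)/(1-\gamma)$ and $Q(s,a)=v+\mathbf 1\{\beta(a)=0\}$. On the data, the backup equals $1+\gamma(v+\lambda)=v$. A greedy policy has leakage $\lambda$, so its return is
$$\frac{1-\lambda}{1-\gamma(1-\lambda)}\le\frac{1-\lambda}{\lambda}\le\sinh^2(400n\sqrt\epsilon).\qquad∎$$

### 6.2 High-Dimensional Actions

Consider actions in $[-1,1]^d$, and restrict both policies to densities that are constant on each orthant. Require only that the constraint accept policies supported where the behavior density is at least half the uniform density.

A sample is now an orthant together with independent uniform noise. This is our finite problem with $|\mathcal A|=2^d$ and $\epsilon=2^{-d-1}$. Leakage at most $1/2$ therefore takes $\Theta(2^{d/2})$ samples, and zero per-state leakage takes $\Theta(d\,2^{d/2})$. For $d=17$, the action dimension of the Humanoid task in [1], every such averaged constraint with $n\le10$ has worst-case leakage above $0.999$. Thus the efficient high-dimensional method sought in [1] does not exist among sampled constraints, if it must work for every behavior policy.

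### 6.3 Logged Actions and Surjectivity

Suppose that $\beta$ is the empirical distribution of a list $a_1,\dots,a_N\in[R]$. The uniform policy stays in its support exactly when the list contains every element of $[R]$. This is the surjectivity function. Its *threshold degree* is the least degree of a polynomial in the indicators $\mathbf 1\{a_i=j\}$ that is negative on surjective lists and positive on all others.

**Theorem 6.2.** Fix $\delta>0$, and let $N^{1/2+\delta}\le R\le N/2$. The following are both $\Theta_\delta(\sqrt{N\log N})$:

1. The threshold degree of surjectivity.
2. The least $n$ for which an $n$-sample constraint satisfies $L(\beta,\pi)\le0\iff\operatorname{supp}\pi\subseteq\operatorname{supp}\beta$, for all $\pi$ and all such empirical distributions $\beta$.

*Proof.* See Appendix D. ∎

The upper bound follows from a known approximation of OR. The lower bound improves [10] by a factor of order $\log N$ in this range, which includes the standard case $R=N/2$.

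## 7 Discussion and Future Work

We have determined how well an expectation over sampled actions can restrict support while leaving probabilities free. The best statistics improve greatly on MMD, but none works with a handful of samples when $\epsilon$ is small.

Our bounds are worst-case, and they assume that the constraint learns about $\beta$ only through its $n$ samples. They do not cover methods that evaluate a fitted density [4] or that build the policy out of sampled actions.

The per-state lower bounds also use stochastic policies. If only deterministic members of $\Pi_\epsilon$ must be accepted, the one-sample constraint $\epsilon-\mathbf 1\{\pi=\delta_{X_1}\}$ has zero per-state leakage. This option is unavailable when feasible sets are convex, because accepting those policies then implies permissiveness. The averaged lower bound uses only deterministic policies.

We leave open the sharp constant in Theorem 4.2 and the exact order in Theorem 6.2 when $R=N^{1/2+o(1)}$.

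# Appendices

## A Lower Bound for State-Averaged Constraints

Let $x_j=\frac12\big(1+\epsilon-(1-\epsilon)\cos(j\pi/n)\big)$ for $0\le j\le n$. These points increase from $\epsilon$ to $1$. For every polynomial $f$ of degree at most $n$, Lagrange interpolation gives
$$f(0)=\sum_{j=0}^nw_jf(x_j),\qquad w_j=\prod_{i\ne j}\frac{x_i}{x_i-x_j}.$$
The weight $w_j$ has sign $(-1)^j$, and $\sum_jw_j=1$. Put $Z=\sum_{j\text{ even}}w_j$. Then
$$\mu^+=\frac1Z\sum_{j\text{ even}}w_j\delta_{x_j},\qquad\mu^-=\frac1Z\Big(\delta_0+\sum_{j\text{ odd}}|w_j|\delta_{x_j}\Big)\tag{1}$$
are probability distributions with equal moments through degree $n$.

Take $f(x)=T_n\big(\frac{1+\epsilon-2x}{1-\epsilon}\big)$, for which $f(x_j)=(-1)^j$. This gives $\sum_j|w_j|=T_n\big(\frac{1+\epsilon}{1-\epsilon}\big)$. Therefore $\mu^-(\{0\})=1/Z=\eta_n(\epsilon)$.

Let $\beta_x=x\delta_1+(1-x)\delta_0$. For a permissive constraint, the polynomial $L(\beta_x,\delta_1)$ is nonpositive on $[\epsilon,1]$. Hence
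$$\mathbb E_{x\sim\mu^-}L(\beta_x,\delta_1)=\mathbb E_{x\sim\mu^+}L(\beta_x,\delta_1)\le0.$$
With states $x\sim\mu^-$, the policy that always plays $1$ is feasible and has mean leakage $\eta_n(\epsilon)$.

For the second statement, construct $\mu^\pm$ with $2\epsilon$ in place of $\epsilon$. A state consists of independent $x^+\sim\mu^+$, $x^-\sim\mu^-$ and uniform $\sigma\in\{1,2\}$. Set $\beta(\sigma)=x^+/2$ and $\beta(3-\sigma)=x^-/2$, and put the remaining mass on action $0$. Let $\pi^+$ play $\sigma$ and let $\pi^-$ play $3-\sigma$. Then $\pi^+\in\Pi_\epsilon$, and $\pi^-$ has mean leakage $\eta_n(2\epsilon)$.

Under either policy, the chosen action $a$ is uniform on $\{1,2\}$. Given $a$, the pair $(2\beta(a),2\beta(3-a))$ has law $\mu^+\otimes\mu^-$ or $\mu^-\otimes\mu^+$, respectively. The probability of any sequence of $n$ samples is a polynomial of degree at most $n$ in this pair. Its expectation is the same under both laws. ∎

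## B Lower Bound for Per-State Constraints

### B.1 Two Univariate Lemmas

**Lemma B.1.** Suppose $\deg f\le n$, $h>0$, and $|f|\le M$ at $a,a+h,\dots,a+nh$. Then $|f(y)|\le4^n2^{|y-a|/h}M$ for every real $y$.

*Proof.* Put $b=|y-a|/h$. The $j$th forward difference at $a$ is at most $2^jM$ in absolute value, and $\big|\binom{\pm b}{j}\big|\le\binom{b+j-1}{j}$. Newton's formula gives
$$|f(y)|\le M\sum_{j=0}^n2^j\binom{b+j-1}{j}\le4^nM\sum_{j\ge0}2^{-j}\binom{b+j-1}{j}=4^n2^bM.\qquad∎$$

**Lemma B.2.** For $n\ge1$ and $u>0$, there are finitely supported distributions $\nu^+$ on $[1,\infty)$ and $\nu^-$ on $[0,\infty)$ such that:

1. Their moments agree through degree $n$.
2. $\nu^-(\{0\})\ge\operatorname{sech}^2u$.
3. Under either distribution, $\mathbb Ee^{\theta X}\le e^{5\theta\sqrt n}$ for $0\le\theta\le u^2/(\pi^2n)$.

*Proof.* Put $b=\pi^2/(4u^2)$. Apply construction (1) to the nodes $x_j=1+bj^2$, $0\le j\le n$. The moments agree as before.

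For $j\ge1$, we have $\prod_{0\le i\le n,\,i\ne j}|i^2-j^2|=(n-j)!(n+j)!/2$. Thus
$$w_0=\prod_{i=1}^n\Big(1+\frac1{bi^2}\Big),\qquad|w_j|=\frac{2w_0\rho_j}{1+bj^2},$$
where
$$\rho_j=\frac{n!^2}{(n-j)!(n+j)!}=\prod_{i=1}^j\Big(1-\frac j{n+i}\Big)\le e^{-j^2/(2n)}.$$
The product formula for $\sinh$ and the partial fraction expansion of $\coth$ give
$$w_0\le Z\le w_0\sum_{m\in\mathbb Z}\frac1{1+4bm^2}\le\frac{\sinh2u}{2u}\cdot u\coth u=\cosh^2u.$$
This proves the second claim.

Since $Z\ge w_0$, each node $x_j$ with $j\ge1$ has mass at most $2\rho_j/(bj^2)$. The hypothesis on $\theta$ says that $\theta b\le1/(4n)$. Using $e^y-1\le ye^y$, we obtain
$$e^{-\theta}\,\mathbb Ee^{\theta X}\le1+\sum_{j=1}^n\frac{2\rho_j}{bj^2}\big(e^{\theta bj^2}-1\big)\le1+2\theta\sum_{j\ge1}e^{-j^2/(4n)}\le1+2\theta\sqrt{\pi n}.$$
The third claim follows because $1+2\sqrt{\pi n}\le5\sqrt n$. ∎

### B.2 Anchoring

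Products of these distributions have matching moments, but they can leave the simplex. Even a rare exit matters, since we assume no margin. The next lemma controls the exits by comparing them with the value of the polynomial at an anchor $z$.

**Lemma B.3.** Let $\Lambda$ be $[0,\infty)$ or $\mathbb N$, and let $N>0$ and $n\ge1$. Let $p$ be a polynomial of degree at most $n$ on $\mathbb R^k$ that is nonpositive on
$$\{x\in\Lambda^k:x_i\ge1\text{ for all }i,\ |x|\le N\}.$$
Suppose that $z\in\Lambda^k$ and random vectors $W_t^\pm\in\Lambda^k$, for $1\le t\le2$, satisfy:

- **(i)** $|z|\le N/4$, and $|p(x)|\le|p(z)|\,e^{5n+4n|x|/N}$ for all $x\in\Lambda^k$.
- **(ii)** $\mathbb Ep(z+W_t^+)=\mathbb Ep(z+W_t^-)=G(t)$, where $G$ is a polynomial of degree at most $n$ with $G(0)=p(z)$.
- **(iii)** $\mathbb E\exp(40n|W_t^\pm|/N)\le e^{10n}$.
- **(iv)** All coordinates of $W_t^+$ are at least $1$. With probability at least $1-e^{-20n}$, the vector $z+W_t^-$ has at least $r$ zero coordinates.

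Then some $x\in\Lambda^k$ with $|x|\le N$ and at least $r$ zero coordinates has $p(x)\le0$.

*Proof.* Put $M=|p(z)|$. If $M=0$, then (i) lets us take $x=0$. Assume $M>0$. Lemma B.1, applied to $G$ with $a=1$, $h=1/n$ and $y=0$, gives a $t\in[1,2]$ with
$$|G(t)|\ge8^{-n}M.\tag{2}$$
Set $V^\pm=z+W_t^\pm$ and $S^\pm=n|V^\pm|/N$. By (i) and (iii), $\mathbb Ee^{40S^\pm}\le e^{20n}$. Markov's inequality gives $\Pr(|V^\pm|>N)\le e^{-20n}$. Condition (i) and Jensen's inequality give
$$\mathbb Ep(V^\pm)^2\le M^2e^{10n}\,\mathbb Ee^{8S^\pm}\le M^2e^{14n}.$$
By Cauchy–Schwarz, any event $B$ of probability at most $2e^{-20n}$ satisfies
$$\mathbb E\big[|p(V^\pm)|\mathbf 1_B\big]\le\sqrt2\,e^{-3n}M<8^{-n}M.\tag{3}$$
We have $p(V^+)\le0$ unless $|V^+|>N$, so (3) gives $G(t)<8^{-n}M$.

Suppose the conclusion fails. Then $p(V^-)>0$ unless $|V^-|>N$ or $V^-$ has fewer than $r$ zeros. By (3), $G(t)>-8^{-n}M$. The two inequalities contradict (2). ∎

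In the continuous case, there is an anchor with few nonzero coordinates.

**Lemma B.4.** Let $\Lambda=[0,\infty)$. For every polynomial $p$ of degree at most $n$, some $z$ with at most $n+1$ nonzero coordinates satisfies (i).

*Proof.* Let $K$ be the compact set of nonnegative vectors with norm at most $N/4$ and at most $n+1$ nonzero coordinates. Choose $z$ to maximize $|p|$ on $K$, and put $M=|p(z)|$.

First take $x\ge0$ with $0<s=|x|\le N/4$. Let $Y$ be multinomial with $j$ trials and probability vector $x/s$. Each moment $\mathbb EY^\alpha$ is a polynomial in $j$ of degree at most $|\alpha|$, whose coefficient of $j^{|\alpha|}$ is $(x/s)^\alpha$. Therefore $\mathbb Ep(sY/j)=F(1/j)$ for a polynomial $F$ of degree at most $n$ with $F(0)=p(x)$.

For $1\le j\le n+1$, we have $sY/j\in K$ and hence $|F(1/j)|\le M$. Interpolating at these nodes gives
$$|p(x)|\le M\sum_{j=1}^{n+1}\frac{j^n}{(j-1)!(n+1-j)!}\le M\,\frac{2^n(n+1)^n}{n!}\le(2e)^nM.$$
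For general $x\ge0$, apply Lemma B.1 along the ray from $0$ through $x$, with spacing $N/(4n)$ in norm. This gives $|p(x)|\le(8e)^n16^{n|x|/N}M$, which implies (i). ∎

### B.3 Proof of the Lower Bound in Theorem 4.2(a)

Set
$$N=1/\epsilon,\qquad u=\frac{200n}{\sqrt N},\qquad k=\Big\lfloor\frac N{40\sqrt n}\Big\rfloor,\qquad\xi=\operatorname{sech}^2u.$$
The hypothesis on $n$ gives $u\le(\log N)/32$. For small $\epsilon_0$, we also have $k\ge N/(80\sqrt n)$ and $k+1\le|\mathcal A|$.

Let $\pi$ be uniform on actions $1,\dots,k$. For $x\ge0$ with $|x|\le N$, let $\beta_x(i)=\epsilon x_i$ for $1\le i\le k$, with the remaining mass on action $0$. The function $p(x)=L(\beta_x,\pi)$ extends to a polynomial of degree at most $n$. Permissiveness gives the sign hypothesis of Lemma B.3.

Choose $z$ by Lemma B.4, so that (i) holds. Let $X^\pm$ have $k$ independent coordinates with law $\nu^\pm$, and put $W_t^\pm=tX^\pm$. Condition (ii) follows from the matching moments.

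For (iii), let $\theta=40n/N$. Then $2\theta\le u^2/(\pi^2n)$, so Lemma B.2 gives
$$\mathbb Ee^{\theta|W_t^\pm|}\le e^{10\theta k\sqrt n}\le e^{10n}.$$

For (iv), the coordinates of $W_t^+$ are at least $1$ by construction. Put $v=k\xi(1-\xi)$. Since $\xi(1-\xi)=\sinh^2u/\cosh^4u\ge u^2e^{-4u}$, we have
$$v\ge500\,n^{3/2}e^{-4u}.$$
If $u\le2/5$, this is at least $84n$. Otherwise $n>\sqrt N/500$, and so $v/n\ge\sqrt{500}\,N^{1/8}\ge84$ for small $\epsilon_0$. Thus $v\ge84n$ in both cases.

The number of zeros of $X^-$ stochastically dominates $\operatorname{Bin}(k,\xi)$. By Bernstein's inequality, with probability at least $1-e^{-20n}$ it is at least
$$k\xi-\sqrt{40nv}-20n\ge k\xi-v/2-40n.$$
Adding $z$ removes at most $n+1\le2n$ zeros. At least $k\xi-v/2-42n\ge k\xi-v=k\xi^2$ remain. Hence (iv) holds with $r=k\xi^2$.

Lemma B.3 now gives an $x$ with $L(\beta_x,\pi)\le0$ and
$$\operatorname{leak}(\beta_x,\pi)\ge\xi^2=\operatorname{sech}^4u\ge\operatorname{sech}^2(2u)=\operatorname{sech}^2(400n\sqrt\epsilon).\qquad∎$$

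## C Margins of Bounded Constraints

We prove Theorem 4.3, taking $c$ sufficiently small and $C$ sufficiently large.

**Upper bound on the margin.** Set
$$K=10^6,\qquad m=\Big\lfloor\frac1{e^2Kn\epsilon}\Big\rfloor,\qquad\epsilon'=\frac1{Km^2},\qquad\kappa=\frac\epsilon{\epsilon'}.$$
Then $m$ is large, $\kappa\le1/2$, and $n\kappa\le m/e^2$. Reserve one action $\bot$. For $\beta'$ and $\pi$ supported on the other actions, put $\beta=(1-\kappa)\delta_\bot+\kappa\beta'$. The number $J$ of samples different from $\bot$ is $\operatorname{Bin}(n,\kappa)$, so
$$\tau:=\Pr(J>m)\le(en\kappa/m)^m\le e^{-m}.$$
The function $L'(\beta',\pi)=\mathbb E[\ell\,\mathbf 1\{J\le m\}]-\tau$ is the value of an $m$-sample constraint. Since $L-2\tau\le L'\le L$, that constraint is $\epsilon'$-permissive.

At least $1/(2\epsilon')$ actions remain, and $m\sqrt{\epsilon'}=10^{-3}$, so Theorem 4.2(a) applies. Because $\operatorname{sech}^2(0.4)>1/2$, some pair with leakage at least $1/2$ has $L'\le0$. For this pair, $L\le2e^{-m}$.

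**Lower bound on the margin.** We use a damped Chebyshev polynomial, as in [6]. Now let $m$ be the least even integer at least $54/(n\epsilon)$, and let $\kappa=m^2\epsilon/9$. Then $m\le n/2$ and $\kappa\ge2\epsilon$.

Put $g(x)=q_{m,\epsilon/\kappa}(x/\kappa)$. Since $m$ is even, $g\ge0$ everywhere. Also $g(0)=1$, and $g\le\operatorname{sech}^23<1/8$ on $[\epsilon,\kappa]$. For $x>\kappa$, the bound $|T_m(y)|\le(2|y|)^m$ for $|y|\ge1$ gives
$$g(x)\le\tfrac18(8x/\kappa)^m\le\tfrac18e^{3mx/\kappa}\le\tfrac18e^{nx/2}.$$
Thus $f(x)=(1-x)^{n-m}g(x)$ is nonnegative on $[0,1]$, equals $1$ at zero, and is at most $1/8$ on $[\epsilon,1]$.

The Chebyshev recurrence gives $g(x)=\sum_{i\le m}g_i(x/\kappa)^i$ with $B:=\sum_i|g_i|\le e^{O(m)}$. For $x=\beta(a)$, the quantity $x^i(1-x)^{n-m}$ is the probability that the first $i$ samples equal $a$ and the last $n-m$ differ from $a$. Condition this event on the number of occurrences of $a$. Its conditional probability is zero if that number exceeds $m$, and otherwise is at most $(m/n)^i\le\kappa^i$.

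Hence $f(\beta(a))$ has an unbiased estimator bounded in absolute value by $B$. The constraint with value
$$\frac{\sum_a\pi(a)f(\beta(a))-1/8}{B+1}$$
is permissive, has $|\ell|\le1$, and has margin at least $3/(8(B+1))=e^{-O(m)}$. ∎

## D Logged Actions and Surjectivity

We prove Theorem 6.2. Let $x_j=N\beta(j)$ be the number of occurrences of $j$ in the list.

**Upper bound.** We use the following consequence of [14] and symmetrization. For $2^{-N}\le\zeta\le1/3$, there is a polynomial $g$ of degree $O(\sqrt{N\log(1/\zeta)})$ such that $|g(x)-\mathbf 1\{x=0\}|\le\zeta$ on $\{0,\dots,N\}$.

Take $\zeta=1/(3R)$. Then $\sum_{j\in\operatorname{supp}\pi}g(x_j)-1/2$ is negative when $\operatorname{supp}\pi\subseteq\operatorname{supp}\beta$, and positive otherwise. This proves both upper bounds.

**Reduction for the lower bound.** We may assume that $\delta\le1/8$ and that $N$ is large in terms of $\delta$. Averaging a sign-representing polynomial over permutations of the list gives a polynomial in the counts, with the same signs and no larger degree. Indeed, a monomial on $m$ distinct positions averages to a constant times a product of falling factorials of the counts, of total degree $m$. A sampled constraint at the uniform policy is also a polynomial in the counts.

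Put $k=\lfloor N^{1/2+\delta}\rfloor-1$ and $N'=N-R+k\ge N/2$. Leave the first $k$ counts $x\in\mathbb N^k$ free. Set the next $R-k-1$ counts to $1$ and the last to $1+N'-|x|$. In either problem, we obtain a polynomial $p$ such that, for $x\in\mathbb N^k$ with $|x|\le N'$,
$$p(x)\le0\iff x\text{ has no zero coordinate}.\tag{4}$$
Set
$$u=\frac\delta4\log N,\qquad n=\Big\lfloor\frac{\sqrt{uN'}}{70}\Big\rfloor,$$
and suppose that $\deg p\le n$. We verify the conditions of Lemma B.3 with $\Lambda=\mathbb N$, $N'$ in place of $N$, and $r=1$.

**Condition (i).** Let $z$ maximize $|p|$ over vectors in $\mathbb N^k$ with norm at most $N'/4$ and at most $k/2$ nonzero coordinates. Put $M=|p(z)|$.

Suppose first that $|x|\le N'/4$. Keep a uniformly random set of $j$ coordinates of $x$, and set the others to zero. Any $m$ given coordinates are all kept with probability $\binom jm/\binom km$. The mean of $p$ is therefore a polynomial in $j$ of degree at most $n$. It is bounded by $M$ in absolute value for $j\le k/2$, and it equals $p(x)$ at $j=k$. Lemma B.1 with $h=\lfloor k/(2n)\rfloor\ge k/(3n)$ gives $|p(x)|\le32^nM$.

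For larger $x$, regard $x$ as $|x|$ balls in $k$ boxes and keep a uniformly random set of $j$ balls. By the formula for hypergeometric factorial moments, the mean of $p$ is again a polynomial in $j$ of degree at most $n$. It is bounded by $32^nM$ for $j\le N'/4$. Lemma B.1 with $h=\lfloor N'/(4n)\rfloor\ge N'/(5n)$ gives
$$|p(x)|\le128^n\,32^{n|x|/N'}M\le e^{5n+4n|x|/N'}M.$$

**The random vectors.** Draw $X^\pm\sim\nu^\pm$ from Lemma B.2, and then draw $Y^\pm\sim\operatorname{Poisson}(3uX^\pm)$. The moments of $Y^+$ and $Y^-$ agree through degree $n$. Moreover,
$$\omega:=\Pr(Y^+=0)\le e^{-3u},\qquad\Pr(Y^-=0)\ge e^{-2u}.$$
In both laws, move mass $\omega$ from $0$ to $1$, and call the resulting variables $\hat Y^\pm$. Their moments still agree, and they can be coupled so that $\hat Y^\pm\le Y^\pm+1$. Now $\hat Y^+\ge1$ always, while
$$\Pr(\hat Y^-=0)\ge e^{-2u}/2=N^{-\delta/2}/2.$$
Let $U_t^\pm$ be a sum of $\hat Y^\pm$ independent geometric variables on $\{1,2,\dots\}$, each of mean $t$. Let $W_t^\pm$ consist of $k$ independent copies of $U_t^\pm$.

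**Condition (ii).** Write $y^{\overline j}=y(y+1)\cdots(y+j-1)$. The negative binomial law satisfies
$$\mathbb E\big[(U_t^\pm)^{\overline j}\,\big|\,\hat Y^\pm\big]=t^j(\hat Y^\pm)^{\overline j}.$$
Expand $p(z+w)$ in products of rising factorials of the coordinates of $w$. Its constant term is $p(z)$. Taking expectations gives the same polynomial $G$ for both signs, with $\deg G\le n$ and $G(0)=p(z)$.

**Condition (iii).** Let $\theta=40n/N'$, which is at most $1/10$ for large $N$. At $\theta$, the moment generating function of each geometric variable is at most $1/(2e^{-\theta}-1)\le e^{3\theta}$. Also $e^{3\theta}-1\le4\theta$. Since $480\pi^2<70^2$, we have $12u\theta\le u^2/(\pi^2n)$. Lemma B.2 therefore gives
$$\mathbb Ee^{\theta U_t^\pm}\le e^{3\theta}\,\mathbb Ee^{3\theta Y^\pm}\le e^{3\theta}\,\mathbb Ee^{12u\theta X^\pm}\le e^{63u\theta\sqrt n}.$$
For large $N$, we have $63uk\sqrt n=O(N^{7/8}\log^2N)\le N'/4$. Hence $\mathbb Ee^{\theta|W_t^\pm|}\le e^{\theta N'/4}=e^{10n}$.

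**Condition (iv).** All coordinates of $W_t^+$ are at least $1$. Since $z$ has at least $k/2$ zeros, the probability that $z+W_t^-$ has none is at most
$$\exp(-kN^{-\delta/2}/4)\le e^{-20n}$$
for large $N$.

Lemma B.3 gives an $x\in\mathbb N^k$ with $|x|\le N'$, a zero coordinate, and $p(x)\le0$. This contradicts (4). Therefore $\deg p>n=\Omega(\sqrt{\delta N\log N})$. ∎
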